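\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsfonts}

\allowdisplaybreaks[4]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\re}{{\mathbb R}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\bfem}[1]{\textbf{\textit{#1}}}
\newcommand{\shuffle}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cV}{{\mathcal V}}

\begin{document}

\title[Predicting Networks of Chen--Fliess Series]{The Number of Experiments Needed to Predict the Response of a Network of Chen--Fliess Series to an Analytic Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

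\begin{abstract}
The nodes of a network are unknown locally convergent Chen--Fliess series with known growth constants. Each node can only be tested in isolation, and its output is recorded with error at most $\delta$. The task is to predict the response of the network to a given analytic input on a fixed short interval with worst case error at most $5\delta^\theta$, where $0<\theta\le 1$. For every additive network with a cycle, the least number of experiments per node used by a deterministic adaptive strategy is shown to be asymptotic to
\[
\theta\,\frac{\log\log(1/\delta)}{\log\log\log(1/\delta)}
\]
as $\delta\to0$. The same number suffices for multiplicative and all other polynomial interconnections. If the experiments are chosen in advance and $\theta<1$, the least number for an additive network with a cycle is $\exp(\Theta(\sqrt{\log(1/\delta)}))$.
\end{abstract}

\maketitle

\tableofcontents

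\section{Introduction}

A network of nonlinear systems often has to be studied before it can be assembled. Its components may sit in different laboratories or exist only as separate simulation codes, and all one can do with each of them is apply an input and record the output. Chen--Fliess series are natural models for such components because they require no state space \cite{Fliess_81}. Gray and Ebrahimi-Fard proved that additive and multiplicative networks of these series again have generating series, which they computed from the series of the nodes \cite{GE_21}. Convergence in the additive case was established in \cite{GDE_21}. Part of the motivation for this theory is that the coefficients of the nodes can be estimated from data \cite{GVD_20}, but the theory does not say how much data is required. The question answered here is how many experiments on the isolated nodes are needed to predict the response of the network to a given input.

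The interconnection and the growth constants of the nodes are taken to be known. The external input is analytic, and the time interval is a fixed fraction of the one on which convergence is guaranteed. An experiment applies a bounded open-loop input to a node and returns its output with a uniform error of at most $\delta$. The prediction must have error at most $5\delta^\theta$ in the worst case, where $0<\theta\le1$. Strategies are deterministic, and only experiments are counted, not computation. Write $N=\log(1/\delta)$.

There are two standard ways to proceed. The first is to identify the nodes from a prepared list of experiments and then interconnect the models. It will be shown that for an additive network with a cycle this takes a number of experiments which is at least exponential in $\sqrt N$. The second is waveform relaxation, in which the outputs recorded in one round are used to form the inputs for the next \cite{LRS_82}. This needs about $\theta N/\log N$ rounds even for a single linear node. The main result is that
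\[
(\theta+o(1))\frac{\log N}{\log\log N}
\]
experiments per node suffice for every polynomial interconnection, and that this many are necessary for every additive network with a cycle. The leading term does not depend on the size of the network, its weights, the growth constants or the external input. The optimal strategy superimposes small switching signals on the predicted node inputs. Something of this kind is unavoidable. If the test inputs are bounded and holomorphic on a fixed disc, as the exact iterates of waveform relaxation are, then an additive network with a cycle needs more than $N^{1/6}$ rounds.

Several earlier lines of work are related. Waveform relaxation has been accelerated by linear combinations of iterates \cite{Nevanlinna_90} and by quasi-Newton updates \cite{Rueth_21}. Waveform Newton methods converge quadratically, but they use linearizations that an experiment does not supply \cite{SW_90}. No optimal experiment count appears to have been known for this problem. Universal inputs distinguish any two analytic systems from one exact record \cite{SontagWang_08,Sussmann_79}, so the question is only meaningful when $\delta>0$. The worst case formulation and the use of models consistent with the data come from information-based complexity and set membership estimation \cite{MV_91,Plaskota_96}. Three other ideas are borrowed. Probing a time-varying kernel with a periodic signal goes back to Kailath \cite{Kailath_62}. The determinant argument in Lemma~\ref{le:universal} is the one used for linear bandits \cite{APS_11}. The lower bound uses a resisting oracle in the spirit of Nemirovsky's work on linear equations \cite{Nemirovsky_92}; round lower bounds for general linear measurements of a matrix appear in \cite{KW_23}.

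Section~\ref{sec:prelim} fixes the notation and the class of networks, and Section~\ref{sec:experiments} defines the prediction problem. The test inputs of the optimal strategy are constructed in Section~\ref{sec:tests}. Nodes that escape detection are constructed in Section~\ref{sec:hidden}. The main theorems are stated and proved in Section~\ref{sec:main}, and the last section lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Let $X=\{x_0,x_1\}$, and let $X^\ast$ be the set of words over $X$, including the empty word $\emptyset$. The length of $\eta\in X^\ast$ is $\abs{\eta}$, and $\abs{\eta}_1$ is the number of times $x_1$ occurs in it. A real formal power series is written $c=\sum_\eta\langle c,\eta\rangle\eta$. For a bounded measurable scalar input $u$, set $E_\emptyset[u]=1$ and
\begin{align*}
E_{x_0\eta}[u](t,s)&=\int_s^tE_\eta[u](\tau,s)\,d\tau,\\
E_{x_1\eta}[u](t,s)&=\int_s^tu(\tau)E_\eta[u](\tau,s)\,d\tau .
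\end{align*}
The \emph{Chen series} $P[u](t,s)=\sum_\eta E_\eta[u](t,s)\,\eta$ solves the equation of the universal control system, $\partial_tP=(x_0+x_1u(t))P$, and satisfies $P(t,s)P(s,r)=P(t,r)$ \cite{KS_97}. The \emph{Chen--Fliess series} generated by $c$ is
\[
F_c[u](t)=\langle c,P[u](t,0)\rangle=\sum_{\eta\in X^\ast}\langle c,\eta\rangle E_\eta[u](t,0).
\]
Products are given by the shuffle product, $F_cF_d=F_{c\shuffle d}$ \cite{Fliess_81}. The same definitions apply along a polygonal path in the complex plane, with $u$ a bounded complex function on the path. Within a disc where $u$ is holomorphic, $P[u](t,s)$ is independent of the path and holomorphic in $t$ and $s$.

Constants $K,M>0$ are fixed throughout, and every node is assumed to satisfy
\begin{equation}\label{eq:growth}
\abs{\langle c,\eta\rangle}\le KM^{\abs{\eta}}\abs{\eta}!,\quad \eta\in X^\ast .
\end{equation}
No finite dimensional realization is assumed to exist.

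\begin{definition}
A \bfem{network} consists of $m$ nodes $y_i=F_{c_i}[u_i]$ and an interconnection $u=\Phi(t,y)$, where each $\Phi_i$ is a polynomial in $y$ whose coefficients are real analytic near $t=0$. It is \bfem{additive} if $\Phi(t,y)=v(t)+Wy$ with $W\in\re^{m\times m}$. An additive network \bfem{has a cycle} if the graph with an edge $j\to i$ for each $W_{ij}\ne0$ contains a directed cycle, possibly a self-loop.
\end{definition}

The external input $v$ is thus part of $\Phi$. The multiplicative interconnections $u_i=v_i\prod_jW_{ij}y_j$ of \cite{GE_21} are included, as are mixtures of the two types.

Vectors carry the maximum norm. Choose $t_0>0$ and $R,\Lambda\ge1$ such that, for complex $\abs{t}\le t_0$ and $\abs{y}\le2K$, the map $\Phi$ is holomorphic, bounded by $R/2$ and $\Lambda$-Lipschitz in $y$. The prediction interval is $[0,T]$, where $T>0$ is any fixed number with
\begin{equation}\label{eq:horizon}
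10T\le t_0,\qquad 20(1+4R)MT\le1,\qquad 80\Lambda KMT\le1 .
\end{equation}
Time is now rescaled so that this interval becomes $[0,1]$. With $\rho=MT<1$, the series satisfying \eqref{eq:growth} become the class
\[
\cC=\{c:\abs{\langle c,\eta\rangle}\le K\rho^{\abs{\eta}}\abs{\eta}!\ \text{ for all }\eta\in X^\ast\}.
\]
Let $\cH$ be the set of functions that are holomorphic and bounded by $R/2$ on $\abs{t}<10$ and real on the real axis. The supremum norm on $[0,t]$ is $\norm{\cdot}_t$, and the subscript is omitted when $t=1$. For a tuple $c$, the operator $F_c$ acts componentwise. Finally, define
\[
H_c[u,u'](t,s)=\langle c,P[u](t,s)\,x_1\,P[u'](s,0)\rangle .
\]

\begin{lemma}\label{le:bounds}
Let $c\in\cC$. Along any path from $0$ through $s$ to $t$ of length at most $10$, and for inputs bounded by $4R$, one has $\abs{F_c[u](t)}\le2K$, $\abs{H_c[u,u'](t,s)}\le4K\rho$ and
\begin{equation}\label{eq:duhamel}
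F_c[u](t)-F_c[u'](t)=\int_0^tH_c[u,u'](t,s)\,(u(s)-u'(s))\,ds .
\end{equation}
If $u,u',\bar u$ are bounded by $R$, and $u,u'$ are uniformly within $\beta$ of $\bar u$, then
\begin{equation}\label{eq:H-lipschitz}
\abs{H_c[u,u']-H_c[\bar u,\bar u]}\le 8K\rho\beta .
\end{equation}
\end{lemma}

\begin{proof}
On a path of length $L$, $\sum_{\abs{\eta}=n}\abs{E_\eta}\le((1+4R)L)^n/n!$. By \eqref{eq:horizon} and the binomial theorem, $F_c$ and $H_c$ are dominated by $K\sum_n2^{-n}$ and $K\rho\sum_n(n+1)2^{-n}$, respectively. Integrating the derivative of $P[u](t,s)P[u'](s,0)$ with respect to $s$ gives \eqref{eq:duhamel}. For \eqref{eq:H-lipschitz}, assume $0<\beta\le2R$ and apply the Schwarz lemma to $H_c[\bar u+\zeta(u-\bar u),\bar u+\zeta(u'-\bar u)]-H_c[\bar u,\bar u]$ on the disc $\abs{\zeta}\le3R/\beta$.
\end{proof}

\begin{lemma}\label{le:network}
For each $c\in\cC^m$ the network equations have a unique solution $y^c$ bounded by $2K$ on $[0,1]$. The components of $u^c=\Phi(\cdot,y^c)$ belong to $\cH$. For $c,\bar c\in\cC^m$ and $0\le t\le1$,
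\begin{equation}\label{eq:stability}
\tfrac23\norm{F_{c-\bar c}[u^c]}_t\le\norm{y^c-y^{\bar c}}_t\le2\norm{F_{c-\bar c}[u^c]}_t .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{le:bounds}, the map $y\mapsto F_c[\Phi(\cdot,y)]$ preserves the bound $2K$ and has Lipschitz constant at most $40K\rho\Lambda\le1/2$. This holds on each interval $[0,t]$ and also for holomorphic functions on $\abs{t}<10$, which proves the first two claims. In
\[
y^c-y^{\bar c}=F_{c-\bar c}[u^c]+(F_{\bar c}[u^c]-F_{\bar c}[u^{\bar c}])
\]
the last term has norm at most $\frac12\norm{y^c-y^{\bar c}}_t$, and \eqref{eq:stability} follows.
\end{proof}

One classical fact is used repeatedly. If a real polynomial $\pi$ of degree at most $n$ is bounded by one on $[0,1]$, then by V.~Markov's inequality each of its coefficients is dominated in modulus by the corresponding coefficient of the Chebyshev polynomial $T_n(2t-1)$ \cite{Rivlin_90}. The moduli of the latter sum to $T_n(3)\le6^n$. In particular, for every real $\pi=\sum_{i\le n}\pi_it^i$,
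\begin{equation}\label{eq:markov}
\sum_{i\le n}\abs{\pi_i}\le6^n\norm{\pi}.
\end{equation}

\section{Experiments on Isolated Nodes}
\label{sec:experiments}

Fix $0<\theta\le1$. Let $\delta>0$ be the measurement error and $N=\log(1/\delta)$. From now on $\delta$ is assumed to be sufficiently small. The letter $C$ denotes positive constants that may change from line to line and do not depend on $\delta$ or on the nodes.

\begin{definition}
An \bfem{experiment} on node $i$ takes a measurable test input $w:[0,1]\to[-R,R]$ and returns a measurable record $\tilde y$ with $\norm{\tilde y-F_{c_i}[w]}\le\delta$. A \bfem{round} consists of one experiment on each node. A \bfem{strategy} with $q$ rounds selects the test inputs of each round as functions of the records from earlier rounds, and finally selects a prediction $\hat y$. Its \bfem{error} is the supremum of $\norm{\hat y-y^c}$ over all $c\in\cC^m$ and all possible records.
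\end{definition}

Every experiment starts from the same initial condition, namely the one encoded in $c_i$. A strategy may depend on $\Phi$, $\delta$, $\theta$ and the constants of Section~\ref{sec:prelim}.

\begin{definition}
The \bfem{experiment complexity} $Q(\delta)$ is the least number of rounds of a strategy with error at most $5\delta^\theta$. The number $Q_{\rm fix}(\delta)$ is defined in the same way for strategies whose test inputs do not depend on the records, and $Q_{\rm hol}(\delta)$ for strategies whose test inputs all belong to $2\cH$.
\end{definition}

\begin{example}\label{ex:acyclic}
Suppose an additive network has no cycle. Test the nodes in topological order, forming each test input from the earlier records after clipping them to $[-2K,2K]$. The error in the record of a node is at most $\delta$ plus half the largest earlier error, and hence at most $2\delta$. Therefore $Q(\delta)\le m$ for all $\delta$.
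\end{example}

\begin{example}\label{ex:relaxation}
Take one node with $c=K+K\rho x_1$ and the interconnection $u=y$, so that $y^c=Ke^{K\rho t}$. Waveform relaxation starts from the zero input and uses each record as the next test input. Even with exact records, $q$ rounds only give the Taylor polynomial of $y^c$ of degree $q-1$. The error is at least $K(K\rho)^q/q!$, so this method needs $(\theta-o(1))N/\log N$ rounds.
\end{example}

The strategies constructed below keep track of the set $\cV\subset\cC^m$ of all tuples that are consistent with the records obtained so far. This set contains the true tuple and can only shrink. After each round an arbitrary element $\bar c\in\cV$ is chosen as the \emph{current model}, and the final prediction is $y^{\bar c}$.

\begin{definition}
A series $b\in2\cC$ is \bfem{silent} on an input $w$ if $\norm{F_b[w]}\le2\delta$.
\end{definition}

If $c,\bar c\in\cV$, then $c_i-\bar c_i$ is silent on every input that has been applied to node $i$. In view of \eqref{eq:stability}, what is needed are test inputs for which silence forces $F_b$ to be small near the unknown node input.

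\section{Test Inputs}
\label{sec:tests}

The first lemma is a quantitative form of the existence of universal inputs.

\begin{lemma}\label{le:universal}
There is an absolute constant $C_0\ge1$ with the following property. For all integers $k\ge2$ and $p\ge1$ there is an input $w_\ast:[0,1]\to[-1,1]$ such that
\[
\max_\eta\abs{\langle f,\eta\rangle}\le k^{C_0pk}\norm{F_f[w_\ast]}
\]
for every polynomial $f$ supported on $S=\{\eta:\abs{\eta}\le k,\ \abs{\eta}_1\le p\}$.
\end{lemma}

\begin{proof}
Note that $\abs{S}\le(k+1)^{p+1}\le k^{4p}$. Put $L=k^{C_1p}$, where $C_1$ is a large integer.

First, a real polynomial $\pi$ of total degree at most $k$ that is bounded by one on $[0,1]^n$ has coefficients bounded by $180^k$. To see this, let $\alpha,\alpha'\in[-1,1]^n$ and let $o$ be the center of the cube. The polynomial $\pi(o+r(\alpha-o)/5+r'\alpha'/5)$ is bounded by one for $(r,r')\in[0,1]^2$. By Markov's inequality in each variable, the moduli of its coefficients sum to at most $36^k$. Setting $(r,r')=(5,5\sqrt{-1})$ shows that $\abs{\pi}\le180^k$ on the unit polydisc, and Cauchy's estimate applies.

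Next let $f$ be supported on $S$, and let $\eta$ be a word, of length $n$ say, at which $\abs{\langle f,\eta\rangle}$ is largest. For signs $\varsigma_1,\dots,\varsigma_n$ consider
\[
\pi(\tau_1,\dots,\tau_n)=\langle f,e^{\tau_1(x_0+\varsigma_1x_1)}\cdots e^{\tau_n(x_0+\varsigma_nx_1)}\rangle .
\]
Its coefficient of $\tau_1\cdots\tau_n$ is $\langle f,\prod_i(x_0+\varsigma_ix_1)\rangle$, and $\langle f,\eta\rangle$ is a signed average of these numbers over all choices of signs. Apply the previous paragraph on the cube $[0,1/(kL)]^n$. It yields an input with values $\pm1$ and duration at most $1/L$ whose Chen series $z'$ satisfies
\[
\abs{\langle f,z'\rangle}\ge(180kL)^{-k}\max_\eta\abs{\langle f,\eta\rangle}.
\]

Now let $z$ be the Chen series of an input bounded by one and of duration at most one. The coefficient sequences of $z$ and $z^{-1}$ have $\ell^1$ norm at most $e^2$. The polynomial $f'$ defined by $\langle f',\eta\rangle=\langle f,\eta z\rangle$ is supported on $S$, and $\langle f,\eta\rangle=\langle f',\eta z^{-1}\rangle$. Applying the last inequality to $f'$ shows the following. If $f$ is a Euclidean unit vector in $\re^S$, then the input can be prolonged by a time of at most $1/L$ so that the new Chen series $z'z$ satisfies
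\begin{equation}\label{eq:excite}
\abs{\langle f,z'z\rangle}\ge\sigma:=e^{-2}\abs{S}^{-1/2}(180kL)^{-k}.
\end{equation}

The input $w_\ast$ is built by repeated prolongation. Let $z_1,\dots,z_j\in\re^S$ be the truncated Chen series at the ends of the first $j$ pieces, and put
\[
B_j=\tfrac12\sigma^2I+\sum_{i\le j}z_iz_i^T .
\]
If $j<L$ and some unit vector $f$ has $f^TB_jf\le\sigma^2$, choose the next piece by \eqref{eq:excite}. The Cauchy--Schwarz inequality gives $z_{j+1}^TB_j^{-1}z_{j+1}\ge1$, so $\det B_{j+1}\ge2\det B_j$. If this happened $L$ times, then
\[
2^L\le\frac{\det B_L}{\det B_0}\le(1+2Le^4\sigma^{-2})^{\abs{S}} .
\]
The logarithm of the right-hand side is $O(C_1pk^{4p+1}\log k)$, so this is false for a large absolute $C_1$. The construction therefore stops at some $j<L$. Then $\max_i\abs{\langle f,z_i\rangle}\ge\sigma/\sqrt{2L}$ for every unit vector $f$, and each $\langle f,z_i\rangle$ is a value of $F_f[w_\ast]$. Extending $w_\ast$ by zero to $[0,1]$ completes the proof.
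\end{proof}

A short, weak copy of $w_\ast$ added to an approximate node input multiplies the number of correct digits. Put $N_1=N/(6C_0\log N)$.

\begin{lemma}\label{le:burst}
Let $\bar u\in\cH$, and let $n\ge1$ and $p\ge2$ be integers with $np^2\le N_1$. There is a test input such that every series $b$ which is silent on it satisfies
\[
\norm{F_b[u]}\le Ce^{-np/3}\quad\text{whenever}\quad\norm{u-\bar u}\le3Re^{-n}.
\]
\end{lemma}

\begin{proof}
For $\norm{w}\le1$ and complex numbers $\abs{h}<10$ and $\abs{a}\le1$, define the function
\[
\Psi_w(h,a)=\sum_\eta\langle b,\eta\rangle h^{\abs{\eta}}E_\eta[\bar u(h\,\cdot)+3Raw](\cdot,0)
\]
on $[0,1]$. As in Lemma~\ref{le:bounds}, it is holomorphic in $(h,a)$ and bounded by $4K$. Insert the Taylor series of $\bar u$ and use the identity
\[
\int_0^ts^iF_f[w](s)\,ds=i!\,F_{x_0(x_0^i\shuffle f)}[w](t).
\]
This gives
\[
\Psi_w(h,a)=\sum_{0\le j\le l}h^la^jF_{f_{lj}}[w],
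\]
where $f_{lj}$ is independent of $w$ and is supported on words with $\abs{\eta}=l$ and $\abs{\eta}_1=j$. By Cauchy's estimate,
\begin{equation}\label{eq:cauchy}
\norm{F_{f_{lj}}[w]}\le4K\,10^{-l}.
\end{equation}

Let $k=np$, $h=\delta^{1/k}$ and $a=\delta^{1/p}$, and take $w_\ast$ from Lemma~\ref{le:universal}. The test input is $\bar u(t)+3Raw_\ast(t/h)$ on $[0,h]$ and $\bar u(t)$ afterwards. It is bounded by $R$ because $p=o(N)$. The output of $F_b$ at time $ht$ is $\Psi_{w_\ast}(h,a)(t)$, so silence gives $\norm{\Psi_{w_\ast}(h,a)}\le2\delta$. By \eqref{eq:cauchy}, the terms with $l>k$ or $j>p$ contribute at most $C(h^k+a^p)\le C\delta$. Since $k^{C_0pk}\le N^{C_0N_1}=\delta^{-1/6}$, Lemma~\ref{le:universal} shows that all coefficients of $\sum_{l\le k,\,j\le p}h^la^jf_{lj}$ have modulus at most $C\delta^{5/6}$. If $l\le k/3$ and $j\le p/3$, then $h^la^j\ge\delta^{2/3}$, and the coefficients of $f_{lj}$ have modulus at most $C\delta^{1/6}$.

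Finally, write $u=\bar u+3Re^{-n}w$ with $\norm{w}\le1$, so that $F_b[u]=\Psi_w(1,e^{-n})$. Using \eqref{eq:cauchy} for the terms with $l>k/3$ or $j>p/3$ gives
\[
\norm{F_b[u]}\le C(\delta^{1/6}+e^{-k/3}+e^{-np/3})\le Ce^{-np/3}.\qedhere
\]
\end{proof}

This test stops improving the prediction when $n$ is of order $N/\log N$. The next test determines the linearization of a node to high order along the entire diagonal $s=t$.

\begin{lemma}\label{le:square}
Fix $0<\varepsilon<1/2$ and put
\[
k=\left\lfloor\frac{(1-\varepsilon)N}{\log N}\right\rfloor,\qquad
J=\left\lceil\frac N{\sqrt{\log N}}\right\rceil,\qquad a=\delta^{\varepsilon/3}.
\]
Let $\bar u\in\cH$, and suppose $b$ is silent on $w(t)=\bar u(t)+a(-1)^{\lfloor Jt\rfloor}$. If $u,u'$ are bounded by $R$ and are within $\beta$ of $\bar u$ on $[0,1]$, then
\[
\abs{H_b[u,u'](t,s)}\le C\left(\beta+e^{-J/2}+\Big(\frac{t-s}2\Big)^k\right),\quad0\le s\le t\le1 .
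\]
\end{lemma}

\begin{proof}
By \eqref{eq:H-lipschitz} it is enough to estimate $H=H_b[\bar u,\bar u]$. Define
\[
G(\tau,s)=\int_s^{s+\tau}H(s+\tau,r)\,dr=\sum_{i\ge1}G_i(s)\tau^i .
\]
Both $G(\tau,s)$ and $H(s+\tau,s)$ are holomorphic and bounded by $C$ for $\abs{\tau}\le2$ and $\abs{s}\le7$.

Let $s_l=l/J$ with $1\le l<J$ be a switching time. Denote by $Y^\pm(\tau)$ the output of $F_b$ along the path that runs from $0$ to $s_l$ with input $w$ and then from $s_l$ to $s_l+\tau$ with input $\bar u\pm a$. These two functions are holomorphic and bounded by $4K$ for $\abs{\tau}\le2$. One of them equals $F_b[w](s_l+\tau)$ for $0\le\tau\le1/J$, and the other does so for $-1/J\le\tau\le0$. Let $n=\lceil N/\log J\rceil\ge k$. By silence and Cauchy's estimate, the Taylor polynomial of degree $n$ of each function is bounded on its interval by $2\delta+CJ^{-n}\le C\delta$. By \eqref{eq:markov}, the Taylor coefficients of $Y^\pm$ of order at most $k$ are bounded by
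\[
C6^nJ^k\delta\le\delta^{\varepsilon-o(1)}\le a^2 .
\]
On the other hand, \eqref{eq:duhamel} and \eqref{eq:H-lipschitz} give
\[
Y^+(\tau)-Y^-(\tau)=2aG(\tau,s_l)+O(a^2),\quad\abs{\tau}\le2 .
\]
It follows that $\abs{G_i(s_l)}\le Ca$ for all $i\le k$ and $1\le l<J$.

Now interpolate $G_i$ at $s_1,\dots,s_{J-1}$. On $\abs{s}\le2$ each Lagrange basis polynomial is bounded by $(6J)^{J-2}/(J-2)!\le C^J$. With $\Omega(s)=\prod_l(s-s_l)$, the interpolation error is given by Hermite's formula \cite[Chapter~11]{Trefethen_13},
\[
\frac1{2\pi\sqrt{-1}}\oint_{\abs{\zeta}=7}\frac{\Omega(s)\,G_i(\zeta)}{\Omega(\zeta)(\zeta-s)}\,d\zeta,
\]
and has modulus at most $C(3/6)^{J-1}$. Since $J=o(N)$,
\[
\abs{G_i(s)}\le C^Ja+C2^{-J}\le C2^{-J},\quad i\le k,\ \abs{s}\le2 .
\]
Finally, $H(s+\tau,s)=(\partial_\tau-\partial_s)G(\tau,s)$. For $s\in[0,1]$, its coefficient of $\tau^i$ is therefore bounded by $Ck2^{-J}$ when $i<k$. For $i\ge k$ it is bounded by $C2^{-i}$. Summing over $i$ with $0\le\tau\le1$ proves the lemma.
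\end{proof}

\section{Hidden Kernels}
\label{sec:hidden}

The lower bounds use nodes built from linear time-varying operators. A \emph{kernel} is a real polynomial $\kappa(t,s)=\sum\kappa_{ij}(t-s)^is^j$. Put $\abs{\kappa}=\sum\abs{\kappa_{ij}}$ and
\[
\kappa[u](t)=\int_0^t\kappa(t,s)u(s)\,ds .
\]
This operator has the generating polynomial $\sum\kappa_{ij}\,i!\,j!\,x_0^ix_1x_0^j$.

For a polynomial $f$ over $X$, let $\norm{f}_!=\sum_\eta\abs{\langle f,\eta\rangle}/\abs{\eta}!$. The generating polynomial of $\kappa$ has norm at most $\abs{\kappa}$, and it is easy to check on words that
\begin{equation}\label{eq:norm}
\norm{f\shuffle f'}_!\le\norm{f}_!\norm{f'}_!,\qquad\norm{k!\,x_0^{k+1}f}_!\le\norm{f}_! .
\end{equation}
A polynomial $f$ of degree at most $n$ with $\norm{f}_!\le K\rho^n$ belongs to $\cC$.

\begin{example}\label{ex:kernel}
The kernel $\kappa=t-2s$ has the generating polynomial $x_0x_1-x_1x_0$. Since $\kappa[1]=0$, it cannot be detected with constant inputs. However, $\kappa[t]=-t^3/6$.
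\end{example}

The next lemma extends this example to any finite set of monomials.

\begin{lemma}\label{le:select}
Let $\cN$ be a set of $\nu+1$ nonnegative integers, let $k\ge0$, and put $\bar n=\max\cN+k+\nu+1$. For each $n\in\cN$ there is a homogeneous kernel $\kappa$ of degree $k+\nu$, divisible by $(t-s)^k$, such that $\kappa[t^n]=t^{n+k+\nu+1}$, $\kappa[t^{n'}]=0$ for all other $n'\in\cN$, and
\[
\abs{\kappa}\le\frac{2^\nu}{\nu!}\,\bar n^{\nu+1}\binom{\bar n}{k+\nu}.
\]
\end{lemma}

\begin{proof}
Let ${\mathcal D}\kappa=-\partial_s(s\kappa)$. If $\kappa$ vanishes at $s=t$, integration by parts gives $({\mathcal D}\kappa)[t^n]=n\,\kappa[t^n]$. Consider
\[
\kappa'=\prod_{n'\in\cN\setminus\{n\}}({\mathcal D}-n')\,(t-s)^{k+\nu}.
\]
Each factor preserves the degree, lowers the power of $t-s$ by at most one, and multiplies the norm by at most $\bar n$. The kernel $\kappa'$ annihilates $t^{n'}$ for $n'\ne n$. By the beta integral,
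\[
\kappa'[t^n]=\frac{\prod_{n'\ne n}(n-n')}{(n+k+\nu+1)\binom{n+k+\nu}{k+\nu}}\;t^{n+k+\nu+1}.
\]
The product in the numerator has modulus at least $\min_ii!(\nu-i)!\ge\nu!/2^\nu$. Normalizing $\kappa'$ gives the result.
\end{proof}

A factor $(t-s)^k$ limits what one experiment can reveal. Let $k\ge1$ and divide $[0,1]$ into $L$ equal intervals. On each of them, replace $(t-s)_+^k=\max(t-s,0)^k$ by its Taylor polynomial in $t$ of degree $k-1$ at the left endpoint. The resulting function $\Theta_L$ satisfies
\begin{equation}\label{eq:spline}
\abs{(t-s)_+^k-\Theta_L(t,s)}\le L^{-k},\quad(t,s)\in[0,1]^2 .
\end{equation}

The following lemma says that a small number of linear measurements of a matrix cannot determine its action on every vector of a large subspace. Vectors in $\re^D$ carry the Euclidean norm here, and $\norm{\cdot}_F$ is the Frobenius norm.

\begin{lemma}\label{le:chase}
Let $Z\subset\re^{D\times D}$ be a subspace of codimension at most $D^2/8$, and let $U\subset\re^D$ be a subspace of dimension at least $D/2$. Then there are a unit vector $\xi\in U$ and a subspace $U'\subset\re^D$ of dimension at least $D/2$ with the following property. For each unit vector $\xi'\in U'$ there is an $A\in Z$ with $\norm{A}_F\le1$ and $A\xi=\xi'/2$.
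\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $Z^\perp$, so that its trace is at most $D^2/8$. As $\xi$ runs through an orthonormal basis of $U$, the isometries $\iota_\xi:z\mapsto z\xi^T$ have mutually orthogonal ranges. Hence for one such $\xi$ the positive semidefinite matrix $B=\iota_\xi^\ast\Pi\iota_\xi$ has trace at most $D/4$. Let $U'$ be spanned by its eigenvectors with eigenvalue at most $1/2$. Then $\dim U'\ge D/2$. Given $\xi'$, solve $(I-B)z=\xi'/2$ in $U'$. The vector $z$ has norm at most one, and $A=(I-\Pi)\iota_\xi z$ satisfies $A\xi=\iota_\xi^\ast A=\xi'/2$.
\end{proof}

For the rest of this section the network is additive and has a cycle. Label a shortest cycle $1\to2\to\cdots\to\ell\to1$. There are no other edges among these nodes. Set $c_i=K\rho x_1$ for $2\le i\le\ell$ and $c_i=0$ for $i>\ell$, and let all experiments on these nodes be exact. The network equations then reduce to
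\begin{equation}\label{eq:loop}
y_1=F_{c_1}[\tilde v+\Gamma y_1].
\end{equation}
Here $\Gamma$ is $\mu$ times the $(\ell-1)$-fold integral from zero, with $0<\abs{\mu}\le\Lambda$. The function $\tilde v$ belongs to $\cH$, since it is the input of node $1$ when $c_1=0$. Constants in the lower bounds may depend on $\ell$ and $\mu$.

\begin{lemma}\label{le:adversary}
Let $q,D\ge1$ and $k\ge0$ be integers, and put $g=k+(q+2)D+\ell$. Let $\cK$ be the space of kernels of degree less than $2g$ that are divisible by $(t-s)^k$. Consider a strategy with $q$ rounds. Suppose that for $w=\tilde v$, and for every test input $w$ the strategy can use, there is a subspace of $\cK$ of codimension at most $D^2/(8(q+1))$ on which
\begin{equation}\label{eq:hidden}
\norm{\kappa[w]}\le\delta\abs{\kappa}/K .
\end{equation}
Then the error of the strategy is at least
\[
\exp\big(-qg\log(q+1)-Cq(g+qD\log(qg))\big)-2\delta,
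\]
where $C$ does not depend on $q$, $D$ or $k$.
\end{lemma}

\begin{proof}
The first step is to realize a chain of arbitrary matrices by kernels. For $0\le j\le q$, let $\cS_j$ be the span of the monomials $t^{jg+i}$, $0\le i<D$, and identify it with $\re^D$ by this basis. Apply Lemma~\ref{le:select} to
\[
\cN=\{jg+i+\ell-1:0\le j\le q,\ 0\le i<D\}.
\]
These are the exponents of the images of the basis monomials under $\Gamma$. Here $\nu+1=(q+1)D$, $k+\nu\le g$ and $\bar n\le(q+1)g$, so the kernels of that lemma have norm at most
\[
2\,((q+1)g)^{(q+1)D}(e(q+1))^g .
\]
For $j\ge1$, take the kernel that selects $\Gamma t^{(j-1)g+i}$. Multiply it by $t^{D+1+i'-i}$, which increases the norm by a factor of at most $4^D$. Divide it by the coefficient of the monomial $\Gamma t^{(j-1)g+i}$, which has modulus at least $\abs{\mu}((q+1)g)^{-\ell}$. The resulting kernel lies in $\cK$. Composed with $\Gamma$, it sends $t^{(j-1)g+i}$ to $t^{jg+i'}$ and annihilates all other basis monomials. Taking linear combinations and rescaling gives linear maps $\kappa_j:\re^{D\times D}\to\cK$, $1\le j\le q$, and a number $\sigma>0$ with the following properties:
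\begin{enumerate}
\item The operator $\xi\mapsto\kappa_j(A)[\Gamma\xi]$ maps $\cS_{j-1}$ to $\cS_j$ with matrix $\sigma A$, and it annihilates every other $\cS_i$.
\item $\abs{\kappa_j(A)}\le K\rho^{2g}\norm{A}_F/q$.
\item $\log(1/\sigma)\le g\log(q+1)+C(g+qD\log(qg))$.
\end{enumerate}

Node $1$ will have the form
\begin{equation}\label{eq:bad-node}
F_{c_1}[u]=K\rho^D\xi_0+\sum_{j=1}^q\kappa_j(A_j)[u],
\end{equation}
where $\xi_0\in\cS_0$ is a unit vector and $\norm{A_j}_F\le1$. The first term involves only powers of $x_0$, and the others involve words of length at most $2g$ containing $x_1$. Thus $c_1\in\cC$ by property (2).

The parameters in \eqref{eq:bad-node} are fixed one at a time as the strategy runs. Put $w_0=\tilde v$ and $U_0=\re^D$. In round $j$ the strategy presents a test input $w_j$ for node $1$. By \eqref{eq:hidden} and property (2), there is a subspace $Z_j\subset\re^{D\times D}$ of codimension at most $D^2/8$ on which
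\begin{equation}\label{eq:invisible}
\norm{\kappa_j(A)[w_i]}\le\delta\norm{A}_F/q,\quad0\le i\le j .
\end{equation}
Apply Lemma~\ref{le:chase} to $Z_j$ and $U_{j-1}$, obtaining a unit vector $\xi_{j-1}\in U_{j-1}$ and a subspace $U_j$. If $j\ge2$, use the previous application of that lemma to fix $A_{j-1}\in Z_{j-1}$ with $A_{j-1}\xi_{j-2}=\xi_{j-1}/2$. Return the record
\[
K\rho^D\xi_0+\sum_{i<j}\kappa_i(A_i)[w_j].
\]
After round $q$, choose any unit vector $\xi_q\in U_q$ and a matrix $A_q\in Z_q$ with $A_q\xi_{q-1}=\xi_q/2$. All of these matrices can be taken to have norm at most one. Let $c_1^\pm$ be the two nodes \eqref{eq:bad-node} with last matrix $\pm A_q$. By \eqref{eq:invisible}, every record is within $\delta$ of the true output of both nodes. The strategy therefore makes the same prediction for both.

Regard $\xi_j$ as an element of $\cS_j$. By property (1), if $\tilde v$ is deleted from \eqref{eq:loop}, then the two solutions are
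\[
K\rho^D\Big(\sum_{j<q}(\sigma/2)^j\xi_j\pm(\sigma/2)^q\xi_q\Big).
\]
Restoring $\tilde v$ adds a term of norm at most $\delta$ to the equation, by \eqref{eq:invisible} with $i=0$. The linear part of the equation has norm at most $K\rho\Lambda\le1/2$, so each solution moves by at most $2\delta$. By \eqref{eq:markov}, the polynomial $\xi_q$ has supremum norm at least $6^{-(q+1)g}$. For one of the two nodes the prediction is thus wrong by at least
\[
K\rho^D(\sigma/2)^q6^{-(q+1)g}-2\delta .
\]
Property (3) completes the proof.
\end{proof}

\section{Prediction for Networks of Chen--Fliess Series}
\label{sec:main}

All theorems in this section concern the setting of Sections~\ref{sec:prelim} and~\ref{sec:experiments}. Thus the nodes satisfy \eqref{eq:growth}, the external input is analytic, the interval satisfies \eqref{eq:horizon}, and $0<\theta\le1$ is fixed while $\delta\to0$.

\begin{theorem}\label{th:upper}
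For every network,
\[
Q(\delta)\le(\theta+o(1))\frac{\log\log(1/\delta)}{\log\log\log(1/\delta)} .
\]
For given $K,M,R,\Lambda,T$ and $\theta$, the term $o(1)$ is independent of the interconnection and of the number of nodes.
\end{theorem}

\begin{proof}
Say that the \emph{radius} is at most $\beta$ if $\norm{u^c-u^{\bar c}}\le\beta$ for every $c\in\cV$, where $\bar c$ is the current model. The strategy has three stages.

\smallskip
\noindent\emph{Stage 1.} Initially the radius is at most $R\le3Re^{-1}$. Suppose it is at most $3Re^{-n}$, and let $p=\lfloor\sqrt{N_1/n}\rfloor$. If $p$ is at least a large constant $p_0\ge100$, apply to each node $i$ the test input of Lemma~\ref{le:burst} with $\bar u=u_i^{\bar c}$. Let $\bar c'$ be the new model. For every $c$ that is still consistent, $c_i-\bar c_i'$ is silent on this input. Lemma~\ref{le:burst} and \eqref{eq:stability} then bound the new radius by $Ce^{-np/3}$. For $p_0$ large, this is at most $3Re^{-n'}$ with
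\[
n'=\lfloor np/4\rfloor\ge\tfrac15\sqrt{nN_1}.
\]
Each such round at least halves $\log(N_1/(25n))$. Hence $p<p_0$ after $O(\log\log N)$ rounds, and the radius is then at most $\exp(-N/(C\log N))$.

\smallskip
The other two stages use a common block of rounds. Fix $0<\varepsilon<1/2$, and let $k$ and $J$ be as in Lemma~\ref{le:square}. Suppose the radius is at most $\beta$. First apply to each node $i$ the test input of that lemma with $\bar u=u_i^{\bar c}$. Then perform $j$ rounds in which the test inputs are simply the node inputs of the current model. Let $\cV_r$ and $\bar c^{(r)}$ be the consistent set and the model after $r$ of these $j$ rounds. Write $u^{(r)}$ and $y^{(r)}$ for the signals of this model, and put
\[
\Delta_r(t)=\sup_{c\in\cV_r}\norm{y^c-y^{(r)}}_t\le4K .
\]
Let $c\in\cV_{r+1}$ and $b=c-\bar c^{(r+1)}$. Each $b_i$ is silent on the input of Lemma~\ref{le:square} and on $u_i^{(r)}$. Moreover, $u^c$ and $u^{(r)}$ are within $\beta$ of $u^{\bar c}$, because both tuples were consistent at the start of the block. Expand $F_b[u^c]-F_b[u^{(r)}]$ by \eqref{eq:duhamel}, and use Lemma~\ref{le:square} together with \eqref{eq:stability}. Since $\Delta_r$ is nondecreasing, this gives
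\[
\Delta_{r+1}(t)\le4\delta+\int_0^t\omega(\tau)\Delta_r(t-\tau)\,d\tau,
\]
where $\omega(\tau)=C(\beta+e^{-J/2}+(\tau/2)^k)$. For $\lambda\ge0$ let $\hat\omega(\lambda)=\int_0^1\omega(\tau)e^{-\lambda\tau}d\tau$. Convolution with $\omega$ maps $e^{\lambda t}$ to a function bounded by $\hat\omega(\lambda)e^{\lambda t}$. If $\hat\omega(0)\le1/9$, iteration therefore yields
\begin{equation}\label{eq:block}
\Delta_j(1)\le\tfrac92\delta+4Ke^\lambda\,\hat\omega(\lambda)^j .
\end{equation}

\smallskip
\noindent\emph{Stage 2.} Run the block with $j=\lceil\sqrt{\log N}\rceil$. By Stage 1, $\hat\omega(0)\le\exp(-N/(C\log N))$. Taking $\lambda=0$ in \eqref{eq:block} shows that the radius is afterwards at most $e^{-J/C}$.

\smallskip
\noindent\emph{Stage 3.} Run the block again, now with
\[
j=\left\lceil\frac\theta{1-2\varepsilon}\,\frac{\log N}{\log\log N}\right\rceil,
\]
and take $\lambda=jk$. Since $\int_0^\infty\tau^ke^{-jk\tau}d\tau\le j^{-k}$ and $k\log j=o(J)$, one has $\hat\omega(jk)\le Cj^{-k}$. The last term in \eqref{eq:block} is thus at most
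\[
4K(Ce^kj^{-k})^j=\exp\left(-\Big(\frac{1-\varepsilon}{1-2\varepsilon}+o(1)\Big)\theta N\right)\le\tfrac12\delta^\theta .
\]
The final model therefore predicts the response with error at most $5\delta^\theta$.

The three stages use $j+O(\sqrt{\log N})$ rounds in total, and $\varepsilon$ is arbitrary. No constant depends on the network except through $K,M,R,\Lambda$ and $T$.
\end{proof}

The main result is that this strategy is asymptotically optimal for additive networks, apart from the acyclic ones in Example~\ref{ex:acyclic}.

\begin{theorem}\label{th:main}
For every additive network with a cycle,
\[
Q(\delta)=(\theta+o(1))\frac{\log\log(1/\delta)}{\log\log\log(1/\delta)} .
\]
The lower bound holds even if only one node is unknown and that node is known to be affine in its input.
\end{theorem}

\begin{proof}
Only the lower bound remains. Suppose a strategy with $q$ rounds has error at most $5\delta^\theta$. It may be assumed that $1\le q\le\log N$. Fix $\varepsilon>0$ and put
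\[
k=\left\lceil\frac{(1+\varepsilon)N}{\log N}\right\rceil,\qquad
D=\left\lfloor\frac N{(\log N)^4}\right\rfloor,\qquad
L=\left\lfloor\frac N{(\log N)^9}\right\rfloor .
\]
In the notation of Lemma~\ref{le:adversary}, $g=(1+o(1))k$ and $qD\log(qg)=o(k)$.

Let $w$ be any input bounded by $R$. For $\kappa=(t-s)^k\kappa'\in\cK$, the function
\[
t\mapsto\int_0^1\Theta_L(t,s)\kappa'(t,s)w(s)\,ds
\]
is a polynomial of degree less than $2g$ on each of $L$ intervals. It depends linearly on $\kappa$, so it vanishes on a subspace of codimension at most $2gL\le D^2/(8(q+1))$. On that subspace, \eqref{eq:spline} gives
\[
\norm{\kappa[w]}\le RL^{-k}\abs{\kappa}\le\delta\abs{\kappa}/K,
\]
because $k\log L=(1+\varepsilon+o(1))N$. Lemma~\ref{le:adversary} therefore applies and shows that
\[
qg(\log(q+1)+C)\ge\theta N-\log7 .
\]
Since $\log(q+1)+C\le(1+o(1))\log\log N$, it follows that
\[
q\ge\Big(\frac\theta{1+\varepsilon}-o(1)\Big)\frac{\log N}{\log\log N}.
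\]
As $\varepsilon$ is arbitrary, the first claim is proved. The second follows from the form of the nodes in \eqref{eq:bad-node}.
\end{proof}

The next theorem gives the cost of identifying the nodes first and interconnecting the models afterwards.

\begin{theorem}\label{th:fixed}
For every additive network with a cycle,
\[
Q_{\rm fix}(\delta)\ge\exp\big(C^{-1}\sqrt{\log(1/\delta)}\big).
\]
If $\theta<1$, then for every network $Q_{\rm fix}(\delta)\le\exp\big(C\sqrt{\log(1/\delta)}\big)$.
\end{theorem}

\begin{proof}
For the lower bound, reduce the network to \eqref{eq:loop}. Let $d=\lfloor\gamma\sqrt N\rfloor$, where $\gamma>0$ is chosen below. The constants $C$ will not depend on $\gamma$. Apply Lemma~\ref{le:select} with $k=0$ and $\cN=\{\ell-1,\dots,\ell+2d-2\}$. After normalization, this gives kernels $\kappa_0,\dots,\kappa_{2d-1}$ of degree $2d-1$ with $\abs{\kappa_i}\le1$. They satisfy $\kappa_i[\Gamma t^j]=0$ for $j\ne i$, $0\le j<2d$, and
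\[
\kappa_i[\Gamma t^i]=\lambda_it^{n_i},\qquad\abs{\lambda_i}\ge C^{-d},\qquad n_i\le Cd .
\]
Let $\alpha=(\alpha_I)$ be a real vector indexed by the $d$-element subsets $I$ of $\{0,\dots,2d-1\}$, with $\sum_I\abs{\alpha_I}=1$. Define a polynomial $b$ by
\[
F_b[u](t)=K\rho^{4d^2}\int_0^t(t-s)^{d^2}\sum_I\alpha_I\prod_{i\in I}\kappa_i[u](s)\,ds .
\]
Its degree is at most $4d^2$, so $b\in\cC$ by \eqref{eq:norm}.

Suppose $w_1,\dots,w_q$ are the prescribed test inputs for node $1$, and let $L=\lceil N\rceil$. Replacing $(t-s)_+^{d^2}$ by $\Theta_L$ turns each $F_b[w_j]$ into a piecewise polynomial with $d^2L$ coefficients, all linear in $\alpha$. If $qd^2L<\binom{2d}d$, then $\alpha$ can be chosen so that all of these coefficients vanish. In that case \eqref{eq:spline} gives
\[
\norm{F_b[w_j]}\le KR^dL^{-d^2}\le\delta,\quad1\le j\le q .
\]

For signs $\varsigma_0,\dots,\varsigma_{2d-1}$, let $c_1\in\cC$ be the node whose output is $\phi=K\rho^{2d}\sum_i\varsigma_it^i$ for every input. In the network its input is $u_1=\tilde v+\Gamma\phi$. The number $F_b[u_1](1)$ is a multiaffine polynomial in the signs. For $\abs{I}=d$, its coefficient of $\prod_{i\in I}\varsigma_i$ is
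\[
K\rho^{4d^2}\alpha_I\prod_{i\in I}(K\rho^{2d}\lambda_i)\int_0^1(1-s)^{d^2}s^{\sum_{i\in I}n_i}\,ds .
\]
Some $\abs{\alpha_I}$ is at least $4^{-d}$, and the corresponding coefficient has modulus at least $C^{-d^2}$. Each coefficient is a signed average of the values of the polynomial. Hence $\abs{F_b[u_1](1)}\ge C^{-d^2}$ for some choice of signs.

The series $c_1$ and $b$ have disjoint supports, so $c_1+b\in\cC$. The nodes $c_1$ and $c_1+b$ can both return the record $\phi$ in every experiment. By \eqref{eq:stability}, the two network responses differ by at least $\frac23C^{-d^2}$, which exceeds $10\delta^\theta$ if $\gamma$ is small. A successful strategy must therefore have $q\ge\binom{2d}d/(d^2L)$, and the lower bound follows.

For the upper bound, let $n=\lceil N\rceil$, $b\in2\cC$ and $u=\sum_ja_jt^j\in\cH$. The function $F_b[u]$ is holomorphic and bounded by $4K$ on $\abs{t}<10$. On $[0,1]$ it is therefore within $\delta$ of its Taylor polynomial of degree $n$. For fixed $t$, that polynomial is a linear combination of the monomials $a_{j_1}\cdots a_{j_p}$ with $\sum_i(j_i+1)\le n$. These correspond to partitions of integers not exceeding $n$. They thus span a space $V$ of bounded functions on $\cH$ of some dimension $r\le e^{C\sqrt n}$.

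Choose $w_1,\dots,w_r\in\cH$ so that the determinant of a basis of $V$ evaluated at these points has at least half of its supremal modulus. By Cramer's rule, $\sup_\cH\abs{\psi}\le2r\max_j\abs{\psi(w_j)}$ for all $\psi\in V$. If $b$ is silent on every $w_j$, then $\norm{F_b[u]}\le(6r+1)\delta$ for all $u\in\cH$. Apply these $r$ inputs to each node. By \eqref{eq:stability}, any consistent model has error at most $2(6r+1)\delta$, and this is less than $5\delta^\theta$ when $\theta<1$.
\end{proof}

Adaptivity is not sufficient by itself. The last theorem shows that the test inputs must also leave the class of signals that occur in the network. Its exponent is not claimed to be sharp.

\begin{theorem}\label{th:holomorphic}
For every additive network with a cycle and all sufficiently small $\delta$,
\[
Q_{\rm hol}(\delta)>(\log(1/\delta))^{1/6}.
\]
\end{theorem}

\begin{proof}
Take $q=\lfloor N^{1/6}\rfloor$, $D=\lceil N^{3/5}\rceil$ and $k=0$ in Lemma~\ref{le:adversary}, so that $g=o(N)$. Let $w\in2\cH$, and let $w'$ be its Taylor polynomial of degree $\lceil N\rceil$. Then $\norm{w-w'}\le\delta/K$. For $\kappa\in\cK$, the function $\kappa[w']$ is a polynomial of degree less than $2N$. It vanishes on a subspace of codimension $O(N)$, and \eqref{eq:hidden} holds there. Since $qN=o(D^2)$, the lemma applies. The exponent in its conclusion is $O(q^2D\log N)=o(N)$, so the error of every such strategy with $q$ rounds exceeds $5\delta^\theta$.
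\end{proof}

\begin{example}
Return to the unity feedback loop of Example~\ref{ex:relaxation}, now with an unknown node $c\in\cC$, and let $\theta=1/2$. Predicting its natural response from a prepared list of experiments takes $\exp(\Theta(\sqrt N))$ of them. Waveform relaxation takes at least $(\frac12-o(1))N/\log N$ in the worst case. The optimal number is $(\frac12+o(1))\log N/\log\log N$.
\end{example}

\section{Conclusions and Future Work}

The number of experiments needed to predict the short-time response of an additive network with a cycle to an analytic input was determined asymptotically. The same number was shown to suffice for every polynomial interconnection. It is exponentially smaller than the number used by waveform relaxation, which is in turn far smaller than the number required when the experiments are fixed in advance. The upper and lower bounds agree because the same order $N/\log N$ appears in both. A square wave reveals the kernel of a node up to this order along the diagonal, while a kernel that vanishes there to slightly higher order can hide a chain of matrices.

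The results are asymptotic, and they do not bound the cost of finding a consistent model. An efficient implementation would be useful. It also remains to determine the complexity for external inputs that are only bounded, for random measurement errors and randomized strategies, and for intervals that approach the limit of convergence. Lower bounds for general multiplicative networks and the exact order of $Q_{\rm hol}(\delta)$ are open as well.

\end{document}
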